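# CRITERIA FOR CONSISTENCY OF MAXIMUM LIKELIHOOD IN CLASSES OF AGING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a life distribution is known to belong to a class that expresses some notion of aging, one may try to estimate it by maximizing the likelihood over that class. Following Grenander [7], Marshall and Proschan [11] did this for increasing and decreasing failure rate (IFR, DFR), and proved consistency. The same method is inconsistent for increasing failure rate average (IFRA) [4], for star-shaped distributions [1], and under a hazard rate ordering [16]. These failures were found by computing the estimator in each case, while the general theorems of [9], [13], [18], [19] give sufficient conditions. In this paper we obtain necessary and sufficient conditions for two kinds of class. So that the likelihood is always defined, we record $n$ observations to a relative precision $\delta_n\to0$.

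The first kind is defined by pointwise conditions on the hazard function and finitely many of its derivatives. The conditions must be preserved by sums and positive multiples of hazard functions and by changes of the time unit. We show that IFRA and its dual DFRA are essentially the only such classes in which maximum likelihood fails. Precisely, the exceptions are these two conditions imposed on powers of the lifetime, singly or together. In the exceptional classes, consistency at every member holds if and only if $n\delta_n\to\infty$ (Theorem 5.3). No moment or tail conditions are needed.

The second kind contains the degenerate distributions and is closed under series and parallel systems, multiples of the hazard function, changes of the time unit, and limits. Here we show, for $n\delta_n\to0$ or exact observations, that maximum likelihood is consistent at an absolutely continuous member if and only if that member is a limit of asymptotically singular members (Theorem 6.2). In particular the new better than used (NBU) class, which has been treated by other methods of estimation [5], has a consistent maximum likelihood estimator at every absolutely continuous member. Thus along the chain IFR $\subset$ IFRA $\subset$ NBU the method succeeds, fails, and succeeds again.

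The other five of the ten classical aging classes are treated individually in Section 7.

**2. Classes of distributions, and formulation of the problem.** Fix a distribution $G$ with a log-concave density $g$ that is positive and continuously differentiable on $[0,c)$, $0<c\le\infty$, and zero elsewhere. A *hazard function* is an increasing right-continuous $R:[0,\infty)\to[0,\infty]$ such that $F=G\circ R$ is a proper distribution function. We put $R(0-)=0$, and use "increasing" and "decreasing" in the weak sense. A set $\mathfrak K$ of hazard functions determines a class $\mathfrak F$ of distributions.

The main case is that of standard exponential $G$, for which $R=-\log(1-F)$ and $r=R'$ is the failure rate. A general $G$, as in [2], costs little, and uniform $G$ gives restrictions on $F$ itself.

Let $D=x\,d/dx$ and let $\Pi$ be any set of real polynomials. The *pointwise class* $\mathfrak K(\Pi)$ consists of the hazard functions such that

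$$p(D)R\ge0\qquad\text{for all }p\in\Pi,\tag{2.1}$$

in the sense of Schwartz distributions, on the interior of $\{x>0:R(x)<\infty\}$. Either or both of the side conditions $R(0)=0$ and $R<\infty$ may be added without affecting the proofs. With the usual side conditions, the polynomials $\pm D(D-1)$ give IFR and DFR, $\pm(D-1)$ give IFRA and DFRA, and $D(D-1)(D-2)$ gives convex failure rates.

The linear form of (2.1) is forced by the closure properties named in Section 1. Suppose that a class of smooth hazard functions is defined by requiring $(R,DR,\dots,D^kR)(x)$ to lie in a closed set $C_x$ for each $x$, and that it is closed under sums, positive multiples and changes of scale. The closure $C$ of the set of vectors attained at $x$ by members of the class is then a convex cone which does not depend on $x$. Since $C\subset C_x$, the class is also defined by $C$, and $C$ is an intersection of half-spaces.

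For $0\le a<b\le\infty$, let $\mathfrak K_{a,b}$ be the pointwise class given by

$$aR\le DR\le bR,$$

the second inequality being omitted if $b=\infty$. Thus $x^{-a}R(x)$ increases and $x^{-b}R(x)$ decreases where $R$ is finite. We call $\mathfrak K_{a,b}$ *exceptional* unless $(a,b)=(0,\infty)$, in which case there is no restriction.

Let $X_1,X_2,\dots$ be independent with distribution $F_0=G\circ R_0$, $R_0\in\mathfrak K$, and let $F_n$ be the empirical distribution. For $\delta=\delta_n>0$, the *cells* are $\{0\}$ and the intervals $(e^{(j-1)\delta},e^{j\delta}]$, $j$ an integer. Let $I_i=(s_i,t_i]$ be the cell containing $X_i$, where $\{0\}$ is read as $(0-,0]$. The log likelihood is

$$L(F)=\sum_1^n\log F(I_i).$$

For definitions of maximum likelihood through small neighborhoods of the data, see [17]. A sequence $\hat F_n=G\circ\hat R_n$, $\hat R_n\in\mathfrak K$, is an *ML sequence* if

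$$L(\hat F_n)\ge\sup_{\mathfrak F}L-o(n).$$

We say that maximum likelihood is *consistent at* $F_0$ if, with probability one, every ML sequence converges in distribution to $F_0$.

Unless otherwise stated, the $\delta_n$ are positive constants tending to zero. Where we allow $\delta_n=0$, the cells are single points and $L(F)=\sum\log F\{X_i\}$. This is the likelihood of Kiefer and Wolfowitz [9] for classes that permit atoms at all the observations.

The estimator of [11] is obtained as $\delta\to0$ with $n$ fixed. To see this, order the observations, assumed distinct and positive. For IFR $F$ and small $\delta$,

$$L(F)-\sum_{i<n}\log(t_i-s_i)\le\sum_{i<n}\big[\log r(t_i)-(n-i)(s_{i+1}-t_i)r(t_i)\big].$$

The maximum of the right side tends to that of the criterion (3.3) of [11] without its unbounded last term. The left side attains this value in the limit if we take the estimator of [11] and move each finite jump of its failure rate to the left end of its cell.

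Write $d(F,H)=\sum_I|F(I)-H(I)|$, the sum being over the cells. For $\delta=0$, let $d$ be the total variation norm. If $d(\hat F_n,F_0)\to0$ or $d(\hat F_n,F_n)\to0$, then $\hat F_n$ converges to $F_0$ whenever $F_n$ does. By Pinsker's inequality,

$$L(F_n)-L(F)=n\sum_IF_n(I)\log\frac{F_n(I)}{F(I)}\ge\frac n2\,d(F_n,F)^2.\tag{2.2}$$

We shall also use the bounded differences inequality [12]: if changing one observation changes a statistic $T$ by at most $v$, then

$$P\{|T-ET|\ge u\}\le2\exp(-2u^2/nv^2).\tag{2.3}$$

**3. A likelihood inequality.** Comparing the estimator with an average of itself and the truth is a device of [19], [13] and [18]. We average hazard functions; the concavity involved is that of [14].

For $x$ in the cell $I$, put $Z_n(x)=\hat F_n(I)/F_0(I)$, or $0$ if $F_0(I)=0$. Let $h_{n,K}=\min(Z_n,K)^{1/2}$.

**LEMMA 3.1.** *Let $\mathfrak K$ be convex. With probability one, the following hold for every positive sequence $\delta_n\to0$ and every ML sequence.*

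(i) *If $T>0$ and $F_0(T)<1$, then $\limsup\hat R_n(T)<\infty$.*

(ii) *If*

$$\limsup_n\int h_{n,K}\,d(F_n-F_0)\le0,\qquad K=1,2,\dots,\tag{3.1}$$

*then $d(\hat F_n,F_0)\to0$.*

**PROOF.** Represent $X_i$ as $\inf\{x:R_0(x)\ge Y_i\}$, with $Y_i$ independent and distributed as $G$. Then $R_0(s_i)<Y_i\le R_0(t_i)$, so $F_0(I_i)>0$, and hence $\hat F_n(I_i)>0$. Since $g$ is log-concave, $g(u)\le Ae^{-\alpha u}$ for some $A,\alpha>0$. Put $V_i=4A/g(Y_i)$. Then $V_i\ge4$ and $E\log V_i<\infty$.

Let $\tilde R=(\hat R_n+R_0)/2$ and $\tilde F=G\circ\tilde R$. Prékopa's inequality [15] states that $G(\frac12B_1+\frac12B_2)^2\ge G(B_1)G(B_2)$ for intervals $B_1,B_2$. Hence

$$\tilde F(I_i)^2\ge\hat F_n(I_i)F_0(I_i).$$

Moreover, $(u+Y_i)/2$ lies between $\tilde R(s_i)$ and $\tilde R(t_i)$ whenever $u$ lies between $\hat R_n(s_i)$ and $\hat R_n(t_i)$. Therefore

$$\tilde F(I_i)\ge\frac12\int_{\hat R_n(s_i)}^{\hat R_n(t_i)}[g(u)g(Y_i)]^{1/2}du\ge\big[V_ie^{-\alpha\hat R_n(s_i)}\big]^{-1/2}\hat F_n(I_i).$$

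Since $L(\hat F_n)\ge L(\tilde F)-o(n)$, these two bounds give

$$\sum_1^n\log\min\big(Z_n(X_i),\,V_ie^{-\alpha\hat R_n(s_i)}\big)\ge-o(n).\tag{3.2}$$

By (3.2) and the strong law, $n^{-1}\sum\hat R_n(s_i)$ is eventually bounded. Choose $T'>T$ with $F_0(T')<1$. For large $n$, every observation exceeding $T'$ has $s_i\ge T$. This proves (i).

For (ii), use

$$\log\min(z,v)\le2[\min(z,K)^{1/2}-1]+\log^+(v/K).$$

With (3.2) and (3.1), this yields

$$\liminf_n\sum_I[\hat F_n(I)F_0(I)]^{1/2}\ge\liminf_n\int h_{n,K}\,dF_0\ge1-\tfrac12E\log^+(V_1/K).$$

Letting $K\to\infty$ shows that the sum on the left tends to one. This is equivalent to $d(\hat F_n,F_0)\to0$. ||

**4. Consistency.** One differential inequality of order at least two prevents the estimated density from oscillating with the observations. Write $\|u\|_J$ for the sum of the supremum of $|u|$ and the total variation of $u$ on $J$.

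**LEMMA 4.1.** *Let $\mathcal L$ be a linear differential operator of order $k\ge2$, with smooth coefficients and nowhere vanishing leading coefficient, on an open interval $J_0$. Let $J\subset J_0$ be a compact interval. If $R$ is increasing, $0\le R\le B$ and $\mathcal LR\ge0$ on $J_0$, then $R$ is absolutely continuous on $J$, and a version of $R'$ satisfies $\|R'\|_J\le CB$. The constant $C$ depends only on $\mathcal L$, $J$ and $J_0$.*

**PROOF.** After division by a positive function, $\mathcal LR=\sum_0^k(c_jR)^{(j)}$ with $c_k=\pm1$. The nonnegative distribution $\mu=\mathcal LR$ is a measure. Take a bounded open interval $J_1\supset J$ with closure in $J_0$. Integration against a nonnegative test function equal to one on $J_1$ gives $\mu(J_1)\le CB$.

Let $\mathcal I$ denote integration from the left end of $J_1$. On $J_1$,

$$c_kR'=\mathcal I^{k-1}\mu-\sum_{j<k}\mathcal I^{k-1-j}(c_jR)+\pi,$$

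where $\pi$ is a polynomial of degree at most $k-2$. Because $k\ge2$ and $R$ is monotone, each term on the right other than $\pi$ has norm at most $CB$. Since $\int_{J_1}|R'|\le B$, we get $\int_{J_1}|\pi|\le CB$. All norms on these polynomials are equivalent, and the result follows. ||

**THEOREM 4.2.** *Let $\mathcal L$ be an operator on $(0,\infty)$ as in Lemma 4.1. Let $\mathfrak K$ be any convex set of hazard functions, each satisfying $\mathcal LR\ge0$ on the interior of the set where it is finite, and let $R_0\in\mathfrak K$. Then, with probability one, $d(\hat F_n,F_0)\to0$ for every positive sequence $\delta_n\to0$ and every ML sequence.*

**PROOF.** We verify (3.1). Let $\beta$ be the right endpoint of the support of $F_0$. Since $h_{n,K}\le K^{1/2}$, the points $0$ and $\beta$ contribute $o(1)$. Choose a compact interval $J\subset(0,\beta)$ with $F_0((0,\beta)\setminus J)<\epsilon$. The set $(0,\beta)\setminus J$ contributes at most $K^{1/2}\epsilon+o(1)$, so it suffices to treat the integral over $J$.

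Pass to the variable $y=\log x$, in which the cells have length $\delta_n$. Let $J'$ be a slightly larger compact interval, still inside $(0,\beta)$, and let $l$ be its length on this scale. On $J'$ the density of $\hat F_n$ is $g(\hat R_n)D\hat R_n$. The first factor has variation at most $2\sup g$, because $g$ is unimodal. The second is eventually bounded in $\|\cdot\|_{J'}$, by Lemmas 3.1(i) and 4.1. The same holds for $F_0$.

Averaging over cells does not increase variation. Hence the step functions

$$p_n=\hat F_n(I)/\delta_n,\qquad q_n=F_0(I)/\delta_n$$

are eventually bounded in $\|\cdot\|_J$.

Fix $\eta>0$. Let $\chi$ equal $1$ on $[0,\eta]$, equal $0$ on $[2\eta,\infty)$, and be linear in between. Put

$$H_n=\min\Big(\frac{p_n+\eta^2}{\max(q_n,\eta)},K\Big)^{1/2}+K^{1/2}\chi(q_n).$$

Then

$$h_{n,K}\le H_n\le h_{n,K}+\eta^{1/2}+2K^{1/2}\chi(q_n),\qquad\int_J\chi(q_n)\,dF_0\le2\eta l.$$

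As a function of $(p_n,q_n)$, $H_n$ is Lipschitz on bounded sets, so $\|H_n\|_J$ is eventually bounded. Integration by parts and the Glivenko–Cantelli theorem give $\int_JH_n\,d(F_n-F_0)\to0$. Therefore

$$\limsup\int_Jh_{n,K}\,d(F_n-F_0)\le\eta^{1/2}+4K^{1/2}\eta l.$$

Now let $\eta\to0$. ||

Here $\delta_n$ may depend on the sample. By Section 2, the theorem therefore includes the consistency of the IFR estimator of a continuous life distribution. The proof goes through the Glivenko–Cantelli theorem, as suggested in [11], but needs no formula for the estimator. For the known case of convex failure rates, see [8].

With wide enough cells, convexity alone suffices. Grouping has been used to repair an inconsistent estimator in other models; see [10].

**THEOREM 4.3.** *If $\mathfrak K$ is convex and $n\delta_n\to\infty$, then maximum likelihood is consistent at every $F_0\in\mathfrak F$.*

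**PROOF.** The integral in (3.1) is at most $K^{1/2}d(F_n,F_0)$. For fixed $B>1$, the set $J=\{0\}\cup[1/B,B]$ meets $m=O(1/\delta_n)=o(n)$ cells. By the Schwarz inequality,

$$Ed(F_n,F_0)\le(m/n)^{1/2}+2F_0(J^c).$$

Since $B$ is arbitrary, $Ed(F_n,F_0)\to0$. By (2.3) with $v=2/n$ and the Borel–Cantelli lemma, $d(F_n,F_0)\to0$ with probability one. Now apply Lemma 3.1. ||

**5. Inconsistency, and the classification of pointwise classes.** We first show that a consistent estimator must give the empty cells as little mass as the class permits. Call $\mathfrak K$ *stable* if $Re^W\in\mathfrak K$ whenever $R\in\mathfrak K$ and $W$ is bounded, increasing, right-continuous, and zero for large $x$. The classes $\mathfrak K_{a,\infty}$ are stable.

**LEMMA 5.1.** *Let $F_0$ be continuous. Fix a sample sequence for which $F_n\to F_0$, and suppose that an ML sequence with finite log likelihood converges to $F_0$ along a subsequence. Let $J=(x_1,x_2]$, where $F_0(x_1)>0$ and $F_0(x_2)<1$. Let $E_n$ be the union of the cells contained in $J$ that hold no observation. Then, along the subsequence:*

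(i) *if $\mathfrak K$ is stable, $\int_{E_n}d\log\hat R_n\to0$, and here $\delta_n=0$ is allowed;*

(ii) *if $\mathfrak K=\mathfrak K_{a,b}$ with $b<\infty$, $\int_{E_n}d\log(x^{-a}\hat R_n)\to0$.*

**PROOF.** For some $x_3>x_2$, $\hat R_n\to R_0$ uniformly on $[0,x_3]$, and $R_0(x_3)<c$. Define a measure $\nu_n$ and a parameter $\theta$ as follows.

In case (i), $\nu_n$ is $d\log\hat R_n$ restricted to the occupied cells contained in $J$, and $0<\theta<1$.

In case (ii), $\nu_n$ is $d\log(x^{-a}\hat R_n)$ restricted to $E_n$, and $-1<\theta<0$.

Put

$$W_n(x)=-\nu_n((x,\infty)),\qquad R_n^\theta=\hat R_ne^{\theta W_n},\qquad F_n^\theta=G\circ R_n^\theta.$$

In case (i), $R_n^\theta\in\mathfrak K$ by stability. In case (ii), $R_n^\theta\in\mathfrak K$ because $D\log R_n^\theta$ lies between $a$ and $D\log\hat R_n$.

The $W_n$ are monotone and constant on either side of $J$. Their increments on $J$ are dominated by those of $\log\hat R_n$. By Helly's theorem, every subsequence has a further subsequence along which $W_n$ converges uniformly to a continuous $W$, with $0\le dW\le d\log R_0$ on $J$. It suffices to argue along such a subsequence.

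The probability of a cell $(s,t]$ is

$$\int_{\log R(s)}^{\log R(t)}e^vg(e^v)\,dv,$$

where $s=t-$ if $\delta_n=0$. Replacing $\hat R_n$ by $R_n^\theta$ moves every point of the range of integration for $I_i$ by $\theta W(X_i)+o(1)$, uniformly in $i$. This motion is a translation, except that in case (i), for $I_i\subset J$, it also stretches the range by the factor $1+\theta$. Cells to the right of $J$ are unaffected.

Consequently $n^{-1}[L(F_n^\theta)-L(\hat F_n)]$ tends to $\Psi(\theta)+F_0(J)\log(1+\theta)$ in case (i), and to $\Psi(\theta)$ in case (ii), where

$$\Psi(\theta)=\int_0^{x_2}\Big[\theta W+\log\frac{g(R_0e^{\theta W})}{g(R_0)}\Big]dF_0.$$

By the definition of an ML sequence, these limits are at most zero. Since $R_0(0)=0$ and $W(x_2)=0$,

$$\Psi'(0)=\int_0^{x_2}W\,d[R_0g(R_0)]=-\int_JR_0g(R_0)\,dW.$$

The function $R_0g(R_0)$ is bounded away from zero on $J$.

In case (ii), letting $\theta\uparrow0$ gives $\Psi'(0)\ge0$. Hence $dW=0$, which is the assertion. In case (i), letting $\theta\downarrow0$ gives

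$$0\ge F_0(J)+\Psi'(0)=\int_JR_0g(R_0)\,(d\log R_0-dW).$$

Thus $dW=d\log R_0$ on $J$, and $\int_{E_n}d\log\hat R_n\le\int_Jd\log\hat R_n-\nu_n(J)\to0$. ||

**THEOREM 5.2.** *Let $\mathfrak K_{a,b}$ be exceptional, let $F_0$ be a continuous member, and let $\liminf n\delta_n<\infty$. Suppose that $b=\infty$, or that $x^{-a}R_0(x)\to0$ as $x\to0$. Then, with probability one, no ML sequence converges to $F_0$.*

The last hypothesis is automatic when $a=0$. The theorem therefore applies to every continuous IFRA or DFRA distribution.

**PROOF.** Restrict $n$ to an infinite set on which $n\delta_n\le\lambda<\infty$, and suppose that $\hat F_n\to F_0$.

First let $b<\infty$. Then $R_0(x)>0$ for all $x>0$, since otherwise $F_0$ would be degenerate. On any cell meeting $J$, the function $\log(x^{-a}\hat R_n)$ increases by at most $(b-a)\delta_n$ for large $n$. The set $J\setminus E_n$ meets at most $n+2$ cells. By Lemma 5.1(ii),

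$$x_2^{-a}R_0(x_2)\le e^{(b-a)\lambda}x_1^{-a}R_0(x_1).$$

Letting $x_1\to0$ gives a contradiction.

Now let $b=\infty$, so that $a>0$. Fix a nonempty $J$ as in Lemma 5.1, and put $l=\log(x_2/x_1)$. The number $m$ of cells contained in $J$ satisfies $m\delta_n\to l$, so eventually $m\ge nl/2\lambda$. If $N$ of these cells are empty, Jensen's inequality gives

$$EN\ge m(1-1/m)^n\ge me^{-4\lambda/l}.$$

By (2.3) with $v=1$ and the Borel–Cantelli lemma, $N\ge EN/2$ eventually, with probability one. Then $\int_{E_n}d\log\hat R_n\ge a\delta_nN$ is bounded away from zero, contrary to Lemma 5.1(i). ||

**THEOREM 5.3.** *In a pointwise class, maximum likelihood is consistent at every member if and only if either the class is not exceptional or $n\delta_n\to\infty$.*

**PROOF.** An exceptional class contains $R_0(x)=x^\kappa$ for $a<\kappa<b$, so necessity follows from Theorem 5.2. Pointwise classes are convex, so Theorem 4.3 covers the case $n\delta_n\to\infty$. It remains to treat the classes that are not exceptional.

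If $\Pi$ contains a polynomial of degree at least two, Theorem 4.2 applies.

Otherwise, each nontrivial condition in (2.1) has one of the forms $R\le0$, $DR\ge a'R$, $DR\le b'R$. Let $a$ be the supremum of $0$ and the numbers $a'$. Let $b$ be the infimum of the numbers $b'$, or $\infty$ if there are none.

Suppose that $R\le0$ is imposed or that $a\ge b$. Then either all members vanish where they are finite, or $a=b<\infty$ and all are multiples of $x^a$ there. They satisfy a common equation of order two, and Theorem 4.2 again applies.

In the remaining case the class is $\mathfrak K_{a,b}$, and hence is $\mathfrak K_{0,\infty}$. Then $\sup L=L(F_n)$, and (2.2) gives $d(\hat F_n,F_n)\to0$. ||

**6. Classes closed under the formation of systems.** From now on $G$ is standard exponential, and $R_n=-\log(1-F_n)$. In this section $\delta_n=0$ is allowed. The following sufficient condition requires no convexity.

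**LEMMA 6.1.** *Let $F_0$ be continuous. Suppose that for each $\epsilon>0$, with probability one, there are distributions $F_n^*$, belonging to $\mathfrak F$ for large $n$, such that*

$$\limsup_n\Big[-\frac1n\sum_1^n\log\big(nF_n^*\{X_i\}\big)\Big]\le\epsilon.\tag{6.1}$$

*Then, with probability one, every ML sequence satisfies $d(\hat F_n,F_n)\to0$.*

**PROOF.** By Jensen's inequality within each cell, $n^{-1}[L(F_n)-L(F_n^*)]$ is at most the bracket in (6.1). Hence $L(F_n)-L(\hat F_n)=o(n)$, and (2.2) applies. ||

To verify (6.1) we use the following bound, in which $\Delta R(x)$ is the jump of $R$ at $x$:

$$F\{x\}=e^{-R(x-)}\big(1-e^{-\Delta R(x)}\big)\ge ze^{-R(x-)-z},\qquad0\le z\le\Delta R(x).\tag{6.2}$$

Call $\mathfrak F$ a *system class* if it contains the distributions degenerate at positive points and is closed under:

(a) series and parallel systems of independent components;

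(b) multiplication of the hazard function by a positive constant;

(c) changes of scale;

(d) limits in distribution.

The IFRA class is a system class [3]. So is the NBU class, defined by $R(x+y)\ge R(x)+R(y)$; for property (a), see [6].

In a system class, $\mathfrak K$ is closed under sums. Putting a component in series with a degenerate one replaces $R$ by $\infty$ from a given point on. Putting it in parallel with one replaces $R$ by $0$ before that point. Sums and limits of the latter functions show that $\mathfrak K$ is stable.

Finally, $\mathfrak K$ is closed under pointwise minima. Indeed, the parallel system formed from $kR$ and $kQ$ has a hazard function within $\log2$ of $k\min(R,Q)$. Divide by $k$ and let $k\to\infty$.

A sequence of distributions $H_m$ is *asymptotically singular* if the derivatives $H_m'$, which exist almost everywhere, tend to zero in Lebesgue measure. Every sequence of discrete distributions has this property.

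**THEOREM 6.2.** *Let $F_0$ be an absolutely continuous member of a system class $\mathfrak F$.*

(i) *If $F_0$ is the limit in distribution of an asymptotically singular sequence in $\mathfrak F$, then maximum likelihood is consistent at $F_0$. In fact, with probability one, $d(\hat F_n,F_n)\to0$ for every ML sequence.*

(ii) *If $F_0$ is not such a limit and $n\delta_n\to0$, then, with probability one, no subsequence of any ML sequence converges to $F_0$.*

**PROOF.** We begin with (ii). The hazard function $R_0(1+F_n)$ belongs to $\mathfrak K$ and gives every observation positive mass, so ML sequences have finite log likelihood. Suppose that a subsequence converges to $F_0$. The function $v\mapsto1-\exp(-e^v)$ is Lipschitz, so Lemma 5.1(i) gives $\hat F_n(E_n)\to0$. Since $n\delta_n\to0$, the Lebesgue measure $|J\setminus E_n|$ tends to zero. For $\eta>0$,

$$|\{\hat F_n'>\eta\}|\le|J\setminus E_n|+\eta^{-1}\big[\hat F_n(E_n)+\hat F_n(J^c)\big]\to\eta^{-1}F_0(J^c).$$

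We can choose $J$ to make the limit arbitrarily small. The subsequence is therefore asymptotically singular, contrary to hypothesis.

For (i), let $H_m\to F_0$ be asymptotically singular, with hazard functions $Q_m\in\mathfrak K$. We shall find nearly flat points of the $Q_m$, move them to the observations, and take the minimum of the resulting functions. Put

$$\Lambda(y)=\log R_0(e^y),\qquad\Lambda_m(y)=\log Q_m(e^y),\qquad\Omega=\{y:0<F_0(e^y)<1\}.$$

On compact subsets of the open interval $\Omega$, $\Lambda_m\to\Lambda$ uniformly and $\Lambda_m'\to0$ in measure. Fix $[y_1,y_2]\subset\Omega$ and $\epsilon>0$.

*Step 1.* Let $y\in(y_1,y_2)$ be a point where $\Lambda$ has a finite derivative $\rho$. Choose $B>y-y_1$ with $y-B\in\Omega$. We claim that there are $m$, $y'$ and $h_0>0$ such that $V(h)=\Lambda_m(y')-\Lambda_m(y'-h)$ satisfies

$$\begin{aligned}V(h)&\le\epsilon h,&&0\le h\le h_0,\\ V(h)&\le\Lambda(y)-\Lambda(y-h)+3\epsilon h,&&0\le h\le B.\end{aligned}\tag{6.3}$$

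The argument is a form of Riesz's rising sun lemma. Choose $0<h_1<B/2$ so that

$$|\Lambda(y)-\Lambda(y-h)-\rho h|\le\epsilon h,\qquad0\le h\le2h_1.$$

Choose $0<h_2<h_1$ so that $[y-B-h_2,y]\subset\Omega$ and $\Lambda$ varies by at most $\epsilon h_1$ on any subinterval of it of length $h_2$. On $[y-2h_1,y]$ put

$$\varphi(z)=\Lambda_m(z)-(\rho+2\epsilon)z,\qquad M(z)=\inf_{y-2h_1\le u\le z}\varphi(u).$$

Since $\Lambda_m$ increases, $M$ is Lipschitz with constant $\rho+2\epsilon$. Also $\varphi(y-h)-\varphi(y)\ge\epsilon h-o(1)$, uniformly in $h$, as $m\to\infty$. Hence $M(y-h_2)-M(y)\ge\epsilon h_2/2$ for large $m$.

It follows that $M'<0$ on a subset of $(y-h_2,y)$ of measure at least $\epsilon h_2/(2\rho+4\epsilon)$. At each point of this set $\varphi=M$, for otherwise $M$ would be constant immediately to the right. Since $\Lambda_m'\to0$ in measure, for large $m$ the set contains a point $y'$ at which $\Lambda_m'$ exists and is less than $\epsilon$. This gives the first line of (6.3).

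For $h\le h_1$, the inequality $\varphi(y')\le\varphi(y'-h)$ gives $V(h)\le(\rho+2\epsilon)h$, which implies the second line. For $h_1\le h\le B$, the second line follows from the choice of $h_2$ and the uniform convergence of $\Lambda_m$.

*Step 2.* On $[e^{y_1},e^{y_2}]$ put

$$T_n(x)=R_n(x)(xe^{-y_2})^{4\epsilon},\qquad\The_n(z)=\log T_n(e^z).$$

The point $y$ has a nonrandom neighborhood $U\subset(y_1,y_2)$ such that, with probability one, for all large $n$,

$$V(h)\le\Theta_n(\xi-)-\Theta_n(\xi-h),\qquad\xi\in U,\quad0<h\le\xi-y_1,\tag{6.4}$$

where $\Theta_n(z)=\log T_n(e^z)$. For $h\le h_0$, this holds because the right side is at least $4\epsilon h$. For $h>h_0$, we use the uniform continuity of $\Lambda$ and the Glivenko–Cantelli theorem. If $U$ is small and $n$ is large, the right side is at least $\Lambda(y)-\Lambda(y-h)+4\epsilon h-\epsilon h_0$, and (6.3) applies.

If $\log X_i\in U$, define

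$$S_i(x)=T_n(X_i-)\,\frac{Q_m(xe^{y'}/X_i)}{Q_m(e^{y'})}\quad(x<X_i),\qquad S_i(x)=\infty\quad(x\ge X_i).$$

Then $S_i\in\mathfrak K$. By (6.4), $S_i\ge T_n$ on $[e^{y_1},e^{y_2}]$. Since $Q_m$ is continuous at $e^{y'}$, we have $S_i(X_i-)=T_n(X_i-)$.

*Step 3.* Almost every $y\in(y_1,y_2)$ qualifies for Step 1, and $F_0$ is absolutely continuous. Hence finitely many of the neighborhoods $U$ cover $(y_1,y_2)$ except for a set in which $\log X_1$ falls with probability less than $\epsilon$. Call $X_i$ *good* if $\log X_i$ lies in one of them. For $\gamma>0$ put

$$S=\min\Big(2R_0,\min_{X_i\text{ good}}S_i\Big),\qquad R_n^*=S+\gamma R_0F_n.$$

Then $R_n^*\in\mathfrak K$.

For large $n$, we have $S\ge T_n$ on $[e^{y_1},e^{y_2}]$, and $S(X_i-)=T_n(X_i-)\le R_n(X_i-)$ at every good observation. Thus $\Delta S(X_i)\ge\theta\Delta R_n(X_i)$ there, where $\theta=e^{-4\epsilon(y_2-y_1)}$. Since $1-e^{-\theta z}\ge\theta(1-e^{-z})$, we obtain

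$$nF_n^*\{X_i\}\ge\theta e^{-\gamma R_0(X_i)}\qquad\text{for good }X_i.$$

For every observation, (6.2) gives

$$nF_n^*\{X_i\}\ge\gamma R_0(X_i)e^{-(2+\gamma)R_0(X_i)}.$$

The variable $Y=R_0(X_1)$ is standard exponential. By the strong law, the left side of (6.1) is at most

$$4\epsilon(y_2-y_1)+\gamma+E\big[2Y+|\log\gamma Y|;\ X_1\text{ not good}\big].$$

This can be made arbitrarily small by choosing first $\gamma$, then $[y_1,y_2]$, and then $\epsilon$. Lemma 6.1 completes the proof. ||

With exact observations, the theorem leaves only two possibilities in a system class. Either the estimator is inconsistent at $F_0$, or its total variation distance from the empirical distribution tends to zero.

**COROLLARY 6.3.** *In the NBU class, maximum likelihood is consistent at every absolutely continuous member.*

**PROOF.** If $R_0$ is superadditive, so is $\lfloor mR_0\rfloor/m$. These functions are the hazard functions of discrete distributions converging to $F_0$. ||

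By contrast, IFRA distributions satisfy $F'(x)\ge R(x)e^{-R(x)}/x$ almost everywhere. Part (ii) therefore applies to every absolutely continuous member, in agreement with the inconsistency found in [4].

**7. The remaining classical classes.** A distribution is new worse than used (NWU) if $R$ is subadditive. As in the DFR case, an atom at zero is allowed.

For $F$ with finite mean $\mu$, write $\bar F=1-F$, and let $m(t)=\int_t^\infty\bar F/\bar F(t)$ be the mean residual life, defined where $\bar F(t)>0$. Then $F$ is new better or new worse than used in expectation (NBUE, NWUE) if $m\le\mu$ or $m\ge\mu$, respectively. It has decreasing or increasing mean residual life (DMRL, IMRL) if $F(0)=0$ and $m$ decreases or increases, respectively.

**THEOREM 7.1.** *In each of the classes IMRL, NWUE, NWU and NBUE, maximum likelihood is consistent at every continuous member. Here $\delta_n=0$ is allowed.*

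**PROOF.** We verify the hypothesis of Lemma 6.1. Let $\epsilon>0$ be small and put $M=2\log(1/\epsilon)$.

*IMRL and NWUE.* Let $P_B$ be the exponential distribution with mean $B$, and put

$$F_n^*=(1-2\epsilon)F_n+\epsilon P_1+\epsilon P_B.$$

Its mean residual life jumps upward at the atoms. Elsewhere it increases provided that $f(t)\int_t^\infty\bar F_n^*\ge\bar F_n^*(t)^2$, where $f$ is the density of the continuous part. Up to the largest observation, the left side exceeds one if $B=B_n$ is large enough. Beyond it, $\bar F_n^*$ is a sum of exponentials, and the condition is the Schwarz inequality. Thus $F_n^*$ is IMRL, hence NWUE, and $nF_n^*\{X_i\}=1-2\epsilon$.

*NWU.* For large $n$, the function $U=\min(R_n,M)+\epsilon+\epsilon F_n/2$ satisfies

$$5\epsilon/6\le U-\min(R_0,M)\le5\epsilon/3.$$

Since $\min(R_0,M)$ is subadditive, so are $U$ and $R_n^*=U+\epsilon R_0$. If $R_n(X_i)\le M$, then $nF_n^*\{X_i\}\ge e^{-2\epsilon-\epsilon R_0(X_i)}$. There are at most $n\epsilon^2+1$ other observations. For these, (6.2) gives the same bound multiplied by $\epsilon e^{-M}/2$. The left side of (6.1) is therefore at most $3\epsilon+\epsilon^2[M+\log(2/\epsilon)]$, which tends to zero with $\epsilon$.

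*NBUE.* Condition (6.1) does not involve the cells, so we may assume that $F_0$ has mean one. The NBUE inequality then gives $F_0(x)\le x$ and $\int x\bar F_0(x)\,dx\le1$. In particular, $E|\log X_1|<\infty$.

Choose $T$ with $R_0(T)=M$, so that $\int_T^\infty\bar F_0\le\epsilon^2$. Put $R_n^*(x)=U(x)+\epsilon^2xF_n(x)$, where

$$U(x)=(R_n(x)-\epsilon)^+\quad(x<T),\qquad U(x)=2M+x-T\quad(x\ge T).$$

For large $n$, $U\le M$ on $[0,T)$, and the mean $\mu^*$ of $F_n^*$ is at most $2$. Moreover,

$$\liminf_n\mu^*\ge\int_0^T\min(1,e^\epsilon\bar F_0(x))e^{-\epsilon^2x}dx=1+\kappa\epsilon+o(\epsilon),$$

where $\kappa=\int_{\{F_0>0\}}\bar F_0>0$.

Let $m^*$ be the mean residual life of $F_n^*$. If $t\ge T$, then $m^*(t)\le1$. If $t<T$ and $R_n(t)\ge\epsilon$, then, uniformly in $t$ as $n\to\infty$,

$$m^*(t)\le\frac{\int_t^T\bar F_n}{\bar F_n(t)}+e^{-M}\le1+\epsilon^2+o(1).$$

If $R_n(t)<\epsilon$, then $t\le2$ for large $n$, by Markov's inequality. Also $\mu^*\ge e^{-\epsilon^2t}[t+m^*(t)]$, so that

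$$m^*(t)\le\mu^*e^{\epsilon^2t}-t\le\mu^*.$$

Thus $F_n^*$ is NBUE for small $\epsilon$ and large $n$.

Let $A=\{R_0\le2\epsilon\}\cup[T,\infty)$, so that $F_0(A)\le3\epsilon$. For large $n$ and $X_i\notin A$, we have $nF_n^*\{X_i\}\ge e^{-\epsilon^2X_i}$. For $X_i\in A$, (6.2) gives

$$nF_n^*\{X_i\}\ge\epsilon^2X_ie^{-\epsilon^2X_i-U(X_i-)}.$$

Eventually $U\le2\epsilon$ on $\{R_0\le2\epsilon\}$. The left side of (6.1) is therefore at most

$$\epsilon^2+E\big[M+2\epsilon+|\log X_1|;\ X_1\in A\big]+(2M+1)\epsilon^2,$$

which tends to zero with $\epsilon$. ||

**THEOREM 7.2.** *In the DMRL class, let $F_0$ be standard exponential and let $\liminf n\delta_n<\infty$. Then, with probability one, no ML sequence converges to $F_0$.*

**PROOF.** Suppose that $\hat F_n\to F_0$ along a subsequence on which $n\delta_n\le\lambda$. Let $m_n$ be the mean residual life of $\hat F_n$. Since $m_n$ decreases, $m_n(0)\hat F_n(1)\le\int_0^1(1-\hat F_n)$, so $\limsup m_n(0)\le1$. Fatou's lemma gives $\liminf m_n(x)\ge1$ for every $x$. Hence $m_n\to1$ uniformly on bounded intervals.

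The function $x+m_n(x)$ increases, so $m_n$ is Lipschitz and $v_n=1+m_n'$ lies in $[0,1]$. Where $\hat F_n<1$, its density is $v_n\Phi[m_n]$, with

$$\Phi[m](x)=\frac{m(0)}{m(x)^2}\exp\Big[-\int_0^x\frac1m\Big].$$

Take $J=(s,s+1]$ with $\lambda(s+2)e^{-s}<1/2$, and let $E_n$ be the union of the empty cells contained in $J$. The cells meeting $J$ eventually have length at most $(s+2)\delta_n$, so $\limsup|J\setminus E_n|<1/2$. Put

$$w_n(x)=\int_{E_n\cap(x,\infty)}v_n.$$

Since $\int_Jv_n\to1$, a further subsequence of the $w_n$ converges uniformly to a decreasing Lipschitz function $w$ with $w(0)\ge1/2$ and $w(s+1)=0$.

For $0<\theta<1$, the function $m_n^\theta=m_n+\theta w_n$ has slope in $[-1,0]$. It is the mean residual life of the DMRL distribution $F_n^\theta$ whose survival function is $m_n^\theta\Phi[m_n^\theta]$ where $\hat F_n<1$, and zero elsewhere. Off $E_n$, the density of $F_n^\theta$ with respect to $\hat F_n$ is $\Phi[m_n^\theta]/\Phi[m_n]$, which is constant to the right of $J$. Therefore

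$$\frac{L(F_n^\theta)-L(\hat F_n)}n\to\int_0^\infty\Big[\log\frac{1+\theta w(0)}{(1+\theta w(x))^2}+\int_0^x\frac{\theta w}{1+\theta w}\Big]e^{-x}dx.$$

The right side vanishes at $\theta=0$, and its derivative there is

$$w(0)-\int_0^\infty w(x)e^{-x}dx\ge w(0)e^{-s-1}>0.$$

It is thus positive for small $\theta$, contrary to the definition of an ML sequence. ||

Combining Theorems 5.2, 5.3, 7.1 and 7.2 with Corollary 6.3, we obtain the following.

**COROLLARY 7.3.** *Let $\delta_n>0$ and let $n\delta_n$ be bounded. Maximum likelihood is consistent at every absolutely continuous member of each of the classes IFR, DFR, NBU, NWU, NBUE, NWUE and IMRL. In each of the classes IFRA, DFRA and DMRL, it is inconsistent at the standard exponential distribution.*

## REFERENCES

[1] Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley.

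[2] Barlow, R. E. and van Zwet, W. R. (1970). Asymptotic properties of isotonic estimators for the generalized failure rate function, Part I: strong consistency. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, Ed.). Cambridge Univ. Press.

[3] Birnbaum, Z. W., Esary, J. D., and Marshall, A. W. (1966). A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.* **37** 816–825.

[4] Boyles, R. A., Marshall, A. W., and Proschan, F. (1985). Inconsistency of the maximum likelihood estimator of a distribution having increasing failure rate average. *Ann. Statist.* **13** 413–417.

[5] Boyles, R. A. and Samaniego, F. J. (1984). Estimating a survival curve when new is better than used. *Operations Res.* **32** 732–740.

[6] Esary, J. D., Marshall, A. W., and Proschan, F. (1970). Some reliability applications of the hazard transform. *SIAM J. Appl. Math.* **18** 849–860.

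[7] Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39** 125–153.

[8] Jankowski, H. K. and Wellner, J. A. (2009). Nonparametric estimation of a convex bathtub-shaped hazard function. *Bernoulli* **15** 1010–1035.

[9] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

[10] Maathuis, M. H. and Wellner, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* **35** 83–103.

[11] Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **36** 69–77.

[12] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

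[13] Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

[14] Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.* **76** 103–106.

[15] Prékopa, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* **32** 301–316.

[16] Rojo, J. and Samaniego, F. J. (1991). On nonparametric maximum likelihood estimation of a distribution uniformly stochastically smaller than a standard. *Statist. Probab. Lett.* **11** 267–271.

[17] Scholz, F. W. (1980). Towards a unified definition of maximum likelihood. *Canad. J. Statist.* **8** 193–203.

[18] van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

[19] Wang, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.
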